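\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tp}{\tilde p}
\newcommand{\tg}{\tilde g}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\IE}{\mathrm{IE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
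\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal iteration-complexity for every curvature spectrum\\ with one proximal mapping per iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a restarted cutting-plane method for minimizing $f+h$, where $f$ is convex and $L$-smooth, and the convex function $h$ is accessible only through its values and its Euclidean proximal mapping. Each iteration uses at most four gradients and a single proximal mapping. If the curvature of $f$ is bounded by a matrix $H$ with eigenvalues $L=L_1\ge\dots\ge L_n$, then the method finds an $\eps$-solution in
\[
\cO\Big(1+\inf_{\nu>0}\Big\{\sqrt{\nu d_0^2/\eps}+\sum_{i=1}^n\ln_+(L_i/\nu)\Big\}\Big)
\]
iterations, where $d_0$ is the initial distance to the solution set. It needs no knowledge of $H$, $d_0$, or $\eps$. This bound never exceeds the complexity $\cO(\sqrt L d_0/\sqrt{\eps})$ of restart accelerated gradient methods, and it is $\cO(\eps^{-1/3})$ in every dimension when $\tr H$ is bounded. For each $H$, it is optimal among deterministic methods up to absolute constants.
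\end{abstract}

\section{Introduction}\label{sec:intro}

Accelerated gradient methods \cite{fista,nesterov} are the standard tool for the convex smooth composite optimization (CSCO) problem
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\},
\end{equation}
where $f:\R^n\to\R$ is convex and $L$-smooth, and $h$ is a proper closed convex function given by its values and its proximal mapping. We assume that \eqref{eq:prob} has a solution, and we let $d_0$ be the distance from the initial point $x_0$ to the solution set.

Liang \cite[Theorem 2.9]{liang} proves that a restart accelerated composite gradient (ACG) method, built on the A-HPE framework \cite{ahpe}, finds a point $x$ with $\phi(x)-\phi_*\le\eps$ in
\begin{equation}\label{eq:old}
\cO\big(\sqrt L\,d_0/\sqrt{\eps}\big)
\end{equation}
iterations, provided that its stepsize satisfies $1/L\le\lam\le d_0^2/\eps$. Each iteration uses one gradient and one proximal mapping. The revised version of \cite{liang} removes the upper restriction on $\lam$, and \cite{burns} obtains \eqref{eq:old} for another restart scheme. The best constant in large dimension is found in \cite{optista}, and methods that adapt to unknown growth and smoothness appear in \cite{jtz,kuruzov}. Without a growth condition, the order \eqref{eq:old} cannot be improved as long as $f$ may have curvature $L$ in arbitrarily many directions.

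Many objectives, however, have large curvature in only a few directions. For unconstrained quadratics, the conjugate gradient method exploits this \cite{axelsson}. Paper \cite{agmas} gives nearly optimal bounds for quadratics in terms of Schatten norms of the Hessian, including the exponent $1/3$ under a trace bound. Its results for nonquadratic functions require a Lipschitz Hessian, as does the quasi-Newton instance of A-HPE in \cite{aqnpe}. Recent work on cutting-plane methods gives oracle bounds across all dimensions, also for smooth objectives \cite{alldim}, and bounds that adapt to low-dimensional gradient structure \cite{gladin}.

The composite term raises a further difficulty. A step that exploits the curvature of $f$ is a proximal step of $h$ in a non-Euclidean metric, which the oracle does not provide. Computing it by an inner loop saves gradients but spends many proximal mappings, whereas the total iteration-complexity \eqref{eq:old} counts both.

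Our main contribution is to show that both counts can be reduced at once. Suppose that the curvature of $f$ is bounded by a matrix $H$ with eigenvalues $L_1\ge\dots\ge L_n$, and define
\begin{equation}\label{def:C}
\cC_H(\lam):=\inf_{\nu>0}\Big\{\sqrt{\lam\nu}+\sum_{i=1}^n\ln_+\frac{L_i}{\nu}\Big\}.
\end{equation}
Theorem \ref{thm:main} shows that a restart inscribed ellipsoid (RIE) method, whose only inputs are $x_0$ and $L$, has total iteration-complexity $\cO(1+\cC_H(d_0^2/\eps))$ with one Euclidean proximal mapping per iteration. Since $H=LI$ is always allowed, this contains \eqref{eq:old} under no additional assumption. It also gives the bound $\cO(1+(\tr(H)d_0^2/\eps)^{1/3})$, which is polynomially smaller on problems such as regularized logistic regression with normalized data. We are not aware of an earlier dimension-free bound with exponent below $1/2$ on the combined number of gradients and proximal mappings for this class. A complementary lower bound, Theorem \ref{thm:lower}, shows that $\cC_H$ is optimal for every $H$.

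Several ingredients come from earlier work. The centers are regularized versions of those in the method of inscribed ellipsoids \cite{tke}. The cuts are split forms of the separators of projective splitting \cite{es}, and fattened localization sets are used in \cite{gollapudi}. The principle that a gradient taken between an incumbent and a center yields either descent or a deep cut appears in \cite{lan,mbgm,alldim}. Our metric update is analyzed by a trace and determinant argument in the spirit of \cite{bn}. What is new is a second ellipsoid, in the space of gradients, which supplies the linear term of the proximal mapping and is coupled to the first one through Proposition \ref{prop:step}.

Our results concern oracle complexity. Between oracle calls, RIE solves explicit convex programs built from stored data, and we assume that these are solved exactly. An iteration thus needs much more arithmetic than an ACG iteration, and the absolute constants are large.

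\subsection{Basic definitions and notation}

We write $\ln_+t=\ln\max\{t,1\}$ and $\ell_f(\cdot;x)=f(x)+\inner{\nabla f(x)}{\cdot-x}$. The minimizer of $h+\|\cdot-x\|^2/(2a)$ is denoted by $\prox_{ah}(x)$. For $\Sigma\succeq0$, let $\|u\|_\Sigma=\sqrt{u^\top\Sigma u}$, which is the support function of the ellipsoid $\cE(\Sigma):=\{\Sigma^{1/2}u:\|u\|\le1\}$. All constants hidden in $\cO(\cdot)$ are absolute.

Given $H\succeq0$, we call $f$ \emph{$H$-smooth} if $f(y)\le\ell_f(y;x)+\|y-x\|_H^2/2$ for all $x,y\in\R^n$. If $H\succ0$, this implies (see \cite[Theorem 2.1.5]{nesterov}) that
\begin{equation}\label{eq:coco}
f(y)-\ell_f(y;x)\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2\qquad\forall x,y\in\R^n.
\end{equation}
In the upper bounds we take $L_1\ge L$. This is automatic if $L$ is the smallest Lipschitz constant of $\nabla f$, and otherwise it is achieved by raising the single eigenvalue $L_1$ to $L$.

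\section{The RIE method}

We begin with some facts on inscribed ellipsoids. We then state the method and bound its total number of iterations.

\subsection{Review of inscribed ellipsoids}

Let $K\subset\R^n$ be closed and convex, and let $\Pi\succ0$. A pair $(c,\Sigma)$ is \emph{admissible} for $(K,\Pi)$ if $0\prec\Sigma\preceq\Pi$ and $c+\cE(\Sigma)\subset K$. Its \emph{cost} is $\ln(\det\Pi/\det\Sigma)\ge0$. Let $B(c;K,\Pi)$ be the infimum of the costs of admissible pairs with center $c$, and let $\beta(K,\Pi):=\inf_cB(c;K,\Pi)$. For a convex $\omega:\R^n\to\R$, we denote by $\IE(K,\Pi,\omega)$ the problem of minimizing $\omega(c)$ plus the cost over all admissible pairs.

The next four lemmas do not involve \eqref{eq:prob} and are proved in the Appendix. The second one adapts the volume estimate of \cite{tke} to the constraint $\Sigma\preceq\Pi$.

\begin{lemma}\label{lem:basic}
The following statements hold:
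\begin{itemize}
\item[(a)] $B(\cdot;K,\Pi)$ is closed and convex, and $\IE(K,\Pi,\omega)$ has a solution if $K$ has nonempty interior and $\omega$ is strongly convex;
\item[(b)] if $K'\subset K$ and $\Pi'\succeq\Pi$, then $B(\cdot;K',\Pi')\ge B(\cdot;K,\Pi)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:stable}
Suppose that $\omega-\|\cdot\|_{\Pi^{-1}}^2$ is affine and that $(c,\Sigma)$ solves $\IE(K,\Pi,\omega)$. If the objective value of an admissible pair $(c',\Sigma')$ is within $\eta:=1/320$ of the optimal value, then
\[
\|c'-c\|_{\Sigma^{-1}}\le\tfrac18,\qquad c+\tfrac14\cE(\Sigma)\subset c'+\cE(\Sigma').
\]
\end{lemma}

\begin{lemma}\label{lem:inflate}
Let $0\prec Q\preceq\Pi$, $A\ge1$, and $\vartheta=1/(4A^3)$. If $c+2\cE(Q)\subset K$, $K'\subset c+A(K-c)$, and $\Pi'\succeq\Pi/A$, then
\[
\beta(K,\Pi)\le\beta(K',\Pi')+\ln\frac{\det\Pi}{\det(\vartheta\Pi+(1-\vartheta)Q)}.
\]
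\end{lemma}

\begin{lemma}\label{lem:walk}
Let $r_0=0$ and $r_j=\alpha_jr_{j-1}+\xi_j\in\R^n$ with $\alpha_j\in[0,1]$ for $j=1,\dots,J$. Then
\[
\ln\det\Big(I+\sum_{j=1}^Jr_jr_j^\top\Big)\le5\Big(J^2\sum_{j=1}^J\|\xi_j\|^2\Big)^{1/3}.
\]
\end{lemma}

\subsection{The algorithm}

Like restart ACG, RIE approximately solves a sequence of proximal subproblems. Their objectives are
\[
\psi_\lam:=f+h_\lam,\qquad h_\lam:=h+\frac1{2\lam}\|\cdot-x_0\|^2 .
\]
Completing the square shows that a proximal mapping of $h_\lam$ costs one proximal mapping of $h$.

The method stores a finite set $\cG$ of affine minorants of $\phi$, and finite sets $\cX\subset\R^n$ and $\cV\subset\dom h$ with $\cX\cap\cV\ne\emptyset$. They define a primal and a dual model,
\[
\Gamma_\lam(z):=\max_{\gamma\in\cG}\gamma(z)+\frac{\|z-x_0\|^2}{2\lam},\qquad
\Upsilon_\lam(p):=\min_{x\in\cX,\,v\in\cV}\{f(x)+h_\lam(v)+\inner p{v-x}\}.
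\]
Let $\underline\psi:=\min\Gamma_\lam$ and $\overline\psi:=\max\Upsilon_\lam$. Linear programming duality yields convex weights $\pi_{xv}$ such that
\begin{equation}\label{def:w}
\overline\psi=\sum\pi_{xv}[f(x)+h_\lam(v)],\qquad w:=\sum\pi_{xv}x=\sum\pi_{xv}v.
\end{equation}
Hence $\underline\psi\le\min\psi_\lam\le\psi_\lam(w)\le\overline\psi$.

The method also stores a matrix $S\succeq0$, which records observed curvature, and a matrix $T\succeq I$. Let $N(S,\lam)$ be the smallest power of two $N\ge N_0:=2^{18}$ such that
\[
\tr\big(I-(I+\lam S/N^2)^{-1}\big)\le N .
\]
Note that $N(S,\lam)$ is nondecreasing in both arguments.

The iterations are grouped into \emph{cycles}. During a cycle, the point $w$ and the scalars $\lam,U,\Delta,N$ chosen in Algorithm \ref{alg:outer} are fixed. With the current $S$, we write
\begin{equation}\label{def:scales}
R=\sqrt{\lam\Delta},\quad\sigma=\frac R{\sqrt N},\quad\zeta=\frac\Delta\sigma,\quad P=I+\frac{\lam S}{N^2},\quad\Pi=\zeta^2P,\quad M=\frac N\Delta\Pi=\frac{N^2}\lam I+S.
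\end{equation}
We use the primal and dual localization sets
\begin{align*}
K_1&=\Big\{z:\ \|z-w\|\le6R,\ \ \gamma(z)+\frac{\|z-x_0\|^2}{2\lam}\le U-10\Delta+2\sigma\|\nabla\gamma\|_{P^{-1}}\ \ \forall\gamma\in\cG\Big\},\\
K_2&=\Big\{p:\ f(x)+h_\lam(v)+\inner p{v-x}\ge U-2\Delta-2\zeta\|v-x\|_{T^{-1}}\ \ \forall(x,v)\in\cX\times\cV\Big\},
\end{align*}
and, for $x\in\R^n$, the affine function
\[
e_x(p):=\frac N\Delta\big[f(w)-f(x)+\inner p{x-w}\big].
\]

\begin{algorithm}[H]
\caption{One iteration of RIE}\label{alg:inner}
\begin{algorithmic}
\STATE {\bf 1.} Let $z$ be the center of a solution of $\IE(K_1,\sigma^2I,\|\cdot-w\|^2/\sigma^2)$, and update
\[
T\leftarrow T+\sigma^{-2}\big[(z-y)(z-y)^\top+(z-w)(z-w)^\top\big].
\]
\STATE {\bf 2.} Set $g=\nabla f(y)$ and $q=e_y+\|\cdot-g\|_{\Pi^{-1}}^2$, and let $(p,\Sigma)$ solve $\IE(K_2,\Pi,q)$.
\STATE {\bf 3.} Set $a=\lam/N$ and $b=\|z-y\|_\Sigma$, and compute (with $\tp=p$ if $b=0$)
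\begin{gather*}
\tau=\frac{\Delta}{N(\Delta+b)},\quad\tx=\frac{y+\tau z}{1+\tau},\quad\tp=p-\frac{\Sigma(z-y)}{4b},\quad v=\prox_{ah_\lam}(z-a\tp),\\
s=\frac{z-v}a-\tp,\qquad\gamma=\ell_f(\cdot;\tx)+h(v)+\Big\langle s-\frac{v-x_0}\lam,\cdot-v\Big\rangle.
\end{gather*}
\STATE {\bf 4.} Let $\tilde K_2$ be $K_2$ with the additional constraint for the pair $(\tx,v)$. If its interior is empty, go to step 6. Otherwise, let $(p',\Sigma')$ solve $\IE(\tilde K_2,\Pi,\max\{q,e_{\tx}\})$, choose $\theta\in[0,1]$ as in \eqref{eq:kkt}, and set $\ty=y+2M^{-1}(p'-g)$.
\STATE {\bf 5.} With $D(u):=f(y)-\ell_f(y;u)$, check for $u=\tx$ and $u=\ty$ whether
\begin{equation}\label{eq:test}
\|\nabla f(u)-g\|_{M^{-1}}^2\le D(u)/4.
\end{equation}
If both tests hold, set $y\leftarrow\theta\ty+(1-\theta)\tx$. Otherwise, keep $y$, take a violating $u$, and set
\[
S\leftarrow S+32(\nabla f(u)-g)(\nabla f(u)-g)^\top/D(u).
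\]
\STATE {\bf 6.} Add $\tx$ and $y$ to $\cX$, add $v$ and $w$ to $\cV$, and add $\gamma$ to $\cG$.
\end{algorithmic}
\end{algorithm}

The multiplier $\theta$ in step 4 comes from the optimality condition for $p'$. By Lemma \ref{lem:basic}(a) and the subdifferential formula for a maximum, there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:kkt}
\begin{aligned}
&-\theta\nabla q(p')-(1-\theta)\nabla e_{\tx}\in\partial B(p';\tilde K_2,\Pi),\\
&\theta q(p')+(1-\theta)e_{\tx}(p')=\max\{q(p'),e_{\tx}(p')\}.
\end{aligned}
\end{equation}
In step 3 we have $s\in\partial h_\lam(v)$, and so $\gamma\le\phi$. If \eqref{eq:test} fails, then $D(u)>0$ by \eqref{eq:coco} with $H=LI$. An iteration that changes $S$ is called a \emph{metric iteration}.

\begin{algorithm}[H]
\caption{RIE}\label{alg:outer}
\begin{algorithmic}
\REQUIRE given $x_0\in\R^n$ and $L$, set $\lam=1/(4L)$, $v_0=\prox_{\lam h}(x_0-\lam\nabla f(x_0))$, $S=0$, $T=I$, $\cX=\cV=\{v_0\}$, and $\cG=\{\ell_f(v_0;x_0)+h(v_0)+\inner{x_0-v_0}{\cdot-v_0}/\lam\}$
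\STATE {\bf 1.} Compute $\delta=\overline\psi-\underline\psi$ and $w$ as in \eqref{def:w}. If
\begin{equation}\label{eq:accept}
\delta\le\|w-x_0\|^2/(8\lam),
\end{equation}
then report $w$, set $\lam\leftarrow2\lam$, and repeat step 1.
\STATE {\bf 2.} Start a cycle with $U=\overline\psi$, $\Delta=\delta/12$, $N=N(S,\lam)$, $y=w$, and $T\leftarrow I+(T-I)/8$.
\STATE {\bf 3.} Repeat Algorithm \ref{alg:inner} until $\overline\psi-\underline\psi\le11\Delta$ or $N(S,\lam)>N$, and then go to step 1.
\end{algorithmic}
\end{algorithm}

An iteration evaluates $f$ and $\nabla f$ at no more than four points, $h$ at no more than two points, and one proximal mapping. Since $K_1$ is an intersection of balls and $K_2$ is a polyhedron, the three auxiliary problems are determinant maximization problems with linear matrix inequality constraints.

Informally, $K_1$ localizes the minimizer of $\psi_\lam$, and $K_2$ localizes the gradient of $f$ there. The linear term in the proximal mapping is a perturbed center $\tp$ of $K_2$, where ACG would use $\nabla f(\tx)$. This makes a Euclidean proximal step sufficient.

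\subsection{Complexity analysis}

We first study the outer loop, then the progress made in one iteration, and finally the progress lost at a restart. Let $\rho(\lam)$ be the distance from $x_0$ to the minimizer of $\psi_\lam$.

\begin{lemma}\label{lem:outer}
The following statements hold:
\begin{itemize}
\item[(a)] $\rho(\lam)\le\rho(\alpha\lam)\le\alpha\rho(\lam)$ for every $\alpha\ge1$;
\item[(b)] \eqref{eq:accept} holds initially, and a point $w$ reported at stepsize $\lam$ satisfies $\phi(w)-\phi_*\le d_0^2/(2\lam)$;
\item[(c)] every cycle satisfies $\rho(\lam)^2/18\le\lam\delta\le8\rho(\lam)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\rho=\rho(\lam)$ and $\rho'=\rho(\alpha\lam)$. The monotonicity of $\partial\phi$ at the two minimizers and the Cauchy--Schwarz inequality give $(\rho'-\rho)(\rho'/\alpha-\rho)\le0$, which is the claim.

(b) Initially $w=v_0$ and $\delta=f(v_0)-\ell_f(v_0;x_0)\le L\|v_0-x_0\|^2/2$, which is \eqref{eq:accept}. Whenever \eqref{eq:accept} holds, we have $\phi(w)\le\overline\psi-\delta=\underline\psi\le\min\psi_\lam\le\phi_*+d_0^2/(2\lam)$.

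(c) Let $r=\|w-x_0\|$. By strong convexity, $w$ is within $\sqrt{2\lam\delta}$ of the minimizer of $\psi_\lam$, and also of the minimizer $\hat z$ of $\Gamma_\lam$. At the start of a cycle $r<\sqrt{8\lam\delta}$, and hence $\rho(\lam)\le\sqrt{18\lam\delta}$.

For the other inequality, suppose that \eqref{eq:accept} holds. Then $r\le2\rho(\lam)$ and $\|\hat z-x_0\|\le3r/2$. Put $\Gamma=\max_{\gamma\in\cG}\gamma$. Since $(x_0-\hat z)/\lam\in\partial\Gamma(\hat z)$, every $u$ satisfies
\[
\Gamma_{2\lam}(u)\ge\Gamma(\hat z)+\frac1\lam\Big\|x_0-\hat z+\frac{u-x_0}2\Big\|^2\ge\Gamma(\hat z)\ge\underline\psi-\frac{9r^2}{8\lam}.
\]
Keeping the weights in \eqref{def:w} and using Jensen's inequality, we see that doubling $\lam$ lowers $\overline\psi$ by at least $r^2/(4\lam)$. By (a), the new gap is thus at most $r^2/\lam\le8\rho(2\lam)^2/(2\lam)$. The gap does not increase while $\lam$ is fixed, and by (b) every cycle is preceded by a doubling.
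\end{proof}

The \emph{state} of an iteration refers to the values of all variables right after step 1 of Algorithm \ref{alg:inner}. For a given state, let $\hat z$ minimize $\Gamma_\lam$, let $\hat p$ maximize $\Upsilon_\lam$, and define
\begin{align*}
\beta_1&=\beta(K_1,\sigma^2I),&V&=\min_u\{B(u;K_1,\sigma^2I)+\|u-w\|^2/\sigma^2\},\\
\beta_2&=\beta(K_2,\Pi),&W&=\inf_u\{B(u;K_2,\Pi)+e_y(u)\}.
\end{align*}
Every state has $N=N(S,\lam)$. Since $\vartheta+(1-\vartheta)t\ge\vartheta^{1-t}$ for $t\in[0,1]$, it follows that
\begin{equation}\label{eq:eff}
-\ln\det\big(\vartheta I+(1-\vartheta)P^{-1}\big)\le\tr(I-P^{-1})\ln(1/\vartheta)\le N\ln(1/\vartheta)\qquad\forall\vartheta\in(0,1].
\end{equation}
Moreover, the update of $T$ ensures that
\begin{equation}\label{eq:T}
\|z-y\|_{T^{-1}}\le\sigma,\qquad\|z-w\|_{T^{-1}}\le\sigma.
\end{equation}

\begin{lemma}\label{lem:state}
The following statements hold for every state:
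\begin{itemize}
\item[(a)] $\Gamma_\lam(\hat z)\le U-11\Delta$, $\ \Upsilon_\lam(\hat p)\ge U-\Delta$, $\ \|\hat z-w\|\le5R$, and $\|w-x_0\|\le10R$;
\item[(b)] $\hat z+2\cE(\sigma^2P^{-1})\subset K_1$ and $\hat p+2\cE(\zeta^2T^{-1})\subset K_2$, so that steps 1 and 2 are well defined;
\item[(c)] $\beta_1\le\ln\det P$ and $\beta_2\le\ln\det P+\ln\det T$;
\item[(d)] $\beta_1\le V\le\beta_1+36N$ and $W\le\beta_2+6N$, and $W=\beta_2$ in the first iteration of a cycle.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $U-12\Delta\le\underline\psi$, $\overline\psi\le U$, and $\overline\psi-\underline\psi>11\Delta$, which give the first two claims. Since $\Gamma_\lam(w)\le U$, strong convexity gives $\|\hat z-w\|^2\le24R^2$. The failure of \eqref{eq:accept} gives $\|w-x_0\|^2\le96R^2$.

(b) The second inclusion is immediate from (a). The first ellipsoid lies within $2\sigma\le R$ of $\hat z$, and hence in the ball of radius $6R$ about $w$. On this ball, $\|\cdot-x_0\|^2/(2\lam)$ is $16R/\lam$-Lipschitz. On the ellipsoid, it therefore exceeds its value at $\hat z$ by at most $32R\sigma/\lam=32\Delta/\sqrt N\le\Delta$. The inclusion now follows from (a).

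(c) By (b), the pairs $(\hat z,\sigma^2P^{-1})$ and $(\hat p,\zeta^2T^{-1})$ are admissible.

(d) The bounds on $V$ follow from the ball constraint in $K_1$. In the first iteration of a cycle, $e_y\equiv0$. In later ones, $(y,w)\in\cX\times\cV$, and $\|w-y\|_{T^{-1}}\le2\sigma$ by \eqref{eq:T}. Thus every $u\in K_2$ satisfies $f(y)+h_\lam(w)+\inner u{w-y}\ge U-6\Delta$. Since $h_\lam(w)\le U-f(w)$, this implies $e_y(u)\le6N$.
\end{proof}

The next result is the key step. It shows that one proximal mapping is enough to raise one of the two potentials by a constant.

\begin{proposition}\label{prop:step}
Consider an iteration that is not the last of its cycle, and mark the next state by a superscript $+$. Then:
\begin{itemize}
\item[(a)] $V^+-V\ge\|z^+-z\|^2/\sigma^2$;
\item[(b)] $W^+\ge W$, and $\|z-y^+-\alpha(z-y)\|^2\le4\sigma^2(W^+-W)/N^2$ for some $\alpha\in[0,1]$;
\item[(c)] unless the iteration is a metric iteration, $(V^+-V)+(W^+-W)\ge\eta$.
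\end{itemize}
\end{proposition}

\begin{proof}
Within a cycle, the stored sets and the matrices $P$ and $T$ only grow. Hence $K_1^+\subset K_1$, $K_2^+\subset\tilde K_2\subset K_2$, and $\Pi^+\succeq\Pi$. In particular, $\tilde K_2$ has nonempty interior by Lemma \ref{lem:state}(b), so that steps 4 and 5 are carried out.

(a) This follows from Lemma \ref{lem:basic}(b) and the strong convexity of the function defining $V$.

(b) In a metric iteration $y^+=y$, and the claim follows from Lemma \ref{lem:basic}(b) with $\alpha=1$. Assume from now on that both tests \eqref{eq:test} hold, and let $\tilde W$ be the optimal value in step 4. Since $B(p';\tilde K_2,\Pi)+e_y(p')\ge W$, we have
\begin{equation}\label{eq:gain}
\|p'-g\|_{\Pi^{-1}}^2\le\tilde W-W,\qquad e_{\tx}(p')-e_y(p')\le\tilde W-W.
\end{equation}
The number $\chi:=\inner{\nabla f(\ty)-g}{\ty-y}$ is the sum of the nonnegative numbers $D(\ty)$ and $f(\ty)-\ell_f(\ty;y)$. By \eqref{eq:test} and the Cauchy--Schwarz inequality, $\chi^2\le\chi\|\ty-y\|_M^2/4$. Therefore $f(\ty)\le\ell_f(\ty;y)+\|\ty-y\|_M^2/4$. It follows from this and the definition of $\ty$ that the linearization of $q$ at $p'$ satisfies
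\[
\ell_q(u;p')=\frac N\Delta\Big[f(w)-\ell_f(\ty;y)-\frac14\|\ty-y\|_M^2+\inner u{\ty-w}\Big]\le e_{\ty}(u)\qquad\forall u\in\R^n.
\]
As $e_x$ is concave in $x$, we obtain $e_{y^+}\ge\theta\ell_q(\cdot;p')+(1-\theta)e_{\tx}$. By \eqref{eq:kkt}, the sum of the right-hand side and $B(\cdot;\tilde K_2,\Pi)$ has minimum value $\tilde W$. Hence $W^+\ge\tilde W\ge W$. Finally, with $\alpha=\theta+(1-\theta)/(1+\tau)$ we have $z-y^+-\alpha(z-y)=-\theta(\ty-y)$, and
\[
\|\ty-y\|^2\le\frac{4\lam}{N^2}\|p'-g\|_{M^{-1}}^2\stackrel{\eqref{def:scales}}=\frac{4\sigma^2}{N^2}\|p'-g\|_{\Pi^{-1}}^2\stackrel{\eqref{eq:gain}}\le\frac{4\sigma^2}{N^2}(W^+-W).
\]

(c) Suppose that $W^+-W\le\eta$, so that $\tilde W-W\le\eta$. We show that $z\notin K_1^+$. This suffices, because $V^+-V\le\eta$ and Lemma \ref{lem:stable} would place $z$ in the next primal ellipsoid, and hence in $K_1^+$.

The optimal value in step 2 is at least $W$, and $(p',\Sigma')$ is admissible for that problem with objective value at most $\tilde W$. Since $\tp\in p+\frac14\cE(\Sigma)$, Lemma \ref{lem:stable} gives
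\begin{equation}\label{eq:close}
\tp\in\tilde K_2,\qquad\|p'-\tp\|_{\Pi^{-1}}\le\|p'-\tp\|_{\Sigma^{-1}}\le\frac38,\qquad\inner{p'-\tp}{z-y}\ge\frac b4-\frac b8=\frac b8.
\end{equation}
Let $\tg=\nabla f(\tx)$, $t=\|z-v\|/\sigma$, and $t'=\|\tg-g\|_{\Pi^{-1}}$. Using the definition of $s$ and the identity $\sigma^2=a\Delta$, we have
\begin{align}
\gamma(z)+\frac{\|z-x_0\|^2}{2\lam}&\ge\ell_f(z;\tx)+h_\lam(v)+\inner s{z-v}\nonumber\\
&=\big[f(\tx)+h_\lam(v)+\inner{\tp}{v-\tx}\big]+\inner{\tg-\tp}{z-\tx}+\Delta t^2.\label{eq:split}
\end{align}
Since $z-\tx=(z-y)/(1+\tau)$, relation \eqref{eq:T} gives $\|v-\tx\|_{T^{-1}}\le\sigma(1+t)$. As $\tp\in\tilde K_2$, the bracket in \eqref{eq:split} is thus at least $U-4\Delta-2\Delta t$.

Next, $\tx-y=\tau(z-\tx)$ implies that
\[
e_{\tx}(p')-e_y(p')=\frac N\Delta\big[D(\tx)-\tau\inner{\tg-p'}{z-\tx}\big].
\]
By \eqref{eq:gain} and the choice of $\tau$, it follows that $\inner{\tg-p'}{z-\tx}\ge ND(\tx)-\eta(\Delta+b)$. Moreover, $ND(\tx)\ge4\Delta t'^2$ by \eqref{eq:test}, and $\inner{p'-\tp}{z-\tx}\ge b/16\ge\eta b$ by \eqref{eq:close}. Hence
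\[
\inner{\tg-\tp}{z-\tx}\ge4\Delta t'^2-\eta\Delta.
\]

It remains to bound
\[
\nabla\gamma=(\tg-g)+(g-p')+(p'-\tp)+\frac{z-v}a-\frac{v-x_0}\lam.
\]
We have $\sigma\|\cdot\|_{P^{-1}}=\Delta\|\cdot\|_{\Pi^{-1}}$ and $P\succeq I$. Since $\|z-x_0\|\le16R$ and $N\ge2^{18}$, we also have $\sigma\|v-x_0\|/\lam\le\Delta(t+16\sqrt N)/N\le\Delta(t+1)/32$. Thus \eqref{eq:gain} and \eqref{eq:close} yield
\[
\sigma\|\nabla\gamma\|_{P^{-1}}\le\Delta\Big(t'+\sqrt\eta+\frac38+t+\frac{t+1}{32}\Big)\le\Delta\Big(t'+\frac{33}{32}t+\frac12\Big).
\]
Combining these estimates with \eqref{eq:split}, we conclude that
\[
\gamma(z)+\frac{\|z-x_0\|^2}{2\lam}-2\sigma\|\nabla\gamma\|_{P^{-1}}\ge U+\Delta\Big(t^2-\frac{65}{16}t+4t'^2-2t'-5-\eta\Big)>U-10\Delta.
\]
So $z$ violates the new constraint of $K_1^+$.
\end{proof}

The following lemma shows that the work of earlier cycles is largely retained after a restart.

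\begin{lemma}\label{lem:restart}
Consider the last state of a cycle, and mark the first state of the next cycle by a prime. Let $\alpha=\lam'/\lam\ge1$ and $\kappa=N'/N\ge1$. Then
\[
\beta_1-\beta_1'\le\cO(N'+N\ln\alpha),\qquad\beta_2-\beta_2'\le\cO(N'+N\ln\alpha)+\ln\det T.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:outer}(a) and (c) give $1/(144\alpha)\le\Delta'/\Delta\le144\alpha$. Together with \eqref{def:scales} and the update of $T$, this yields
\begin{equation}\label{eq:ratios}
\frac1{144\kappa}\le\frac{\sigma'^2}{\sigma^2}\le144\alpha^2,\quad\frac1{144\alpha^2}\le\frac{\zeta'^2}{\zeta^2}\le144\kappa,\quad R'\le12\alpha R,\quad P'\succeq\frac P{\kappa^2},\quad T'\succeq\frac T8.
\end{equation}
Since $\overline\psi$ never increases, the same lemma also gives
\[
U\ge U'\ge\min\psi_{\lam'}\ge\min\psi_\lam-\frac{\rho(\lam')^2}{2\lam}\ge U-\delta-9\alpha^2\delta\ge U-120\alpha^2\Delta.
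\]
We now compare the slack of each old constraint at $\hat z$ or $\hat p$ with its violation on $K_1'$ or $K_2'$. Using Lemma \ref{lem:state}(a), the bound $\|\cdot-x_0\|\le16R'$ on $K_1'$, and $h_\lam\ge h_{\lam'}$, we obtain
\[
\begin{array}{l|l|l}
\text{constraint}&\text{slack at least}&\text{violation at most}\\ \hline
\text{ball}&R&16R'+10R\\
\gamma\in\cG&\Delta+2\sigma\|\nabla\gamma\|_{P^{-1}}&10\Delta+128\alpha\Delta'+2\sigma'\|\nabla\gamma\|_{P'^{-1}}\\
(x,v)\in\cX\times\cV&\Delta+2\zeta\|v-x\|_{T^{-1}}&120\alpha^2\Delta+2\Delta'+2\zeta'\|v-x\|_{T'^{-1}}
\end{array}
\]
By \eqref{eq:ratios}, there is $A=\cO(\alpha^2\kappa^2)$ such that $\sigma'^2\ge\sigma^2/A$, $\Pi'\succeq\Pi/A$, and each violation is at most $A-1$ times the corresponding slack. As the constraints are convex, $K_1'\subset\hat z+A(K_1-\hat z)$ and $K_2'\subset\hat p+A(K_2-\hat p)$.

In view of Lemma \ref{lem:state}(b), we may apply Lemma \ref{lem:inflate} to both sets, with $Q=\sigma^2P^{-1}$ and $Q=\zeta^2T^{-1}$, respectively. For $K_1$, its last term is at most $N\ln(1/\vartheta)$ by \eqref{eq:eff}. For $K_2$, it is at most $N\ln(1/\vartheta)+\ln\det T$, by \eqref{eq:eff} and
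\[
\det T\,\det\big(\vartheta P+(1-\vartheta)T^{-1}\big)=\det\big(\vartheta P^{1/2}TP^{1/2}+(1-\vartheta)I\big)\ge\det\big(\vartheta P+(1-\vartheta)I\big).
\]
The lemma follows since $\ln(1/\vartheta)=\cO(1+\ln\alpha+\ln\kappa)$ and $N(1+\ln\kappa)\le N'$.
\end{proof}

For the rest of this section, we fix the $J$-th iteration of the whole run and write $\bar\lam,\bar N,\bar S,\bar P$ for its state. Let $m$ be the number of metric iterations before it, and define
\[
\cN:=\sum_{i=0}^{\log_2(4L\bar\lam)}N(\bar S,2^{-i}\bar\lam).
\]

\begin{proposition}\label{prop:count}
We have $J=\cO(\Theta)$, where $\Theta:=m+\ln\det\bar P+\cN$.
\end{proposition}

\begin{proof}
Index the cycles by $k$, and truncate the run at iteration $J$. By Lemma \ref{lem:outer}(c), at most $60$ cycles with a given $\lam$ end with $\overline\psi-\underline\psi\le11\Delta$. The other completed cycles with this $\lam$ have distinct powers of two as their values of $N$. Since $N_k\le N(\bar S,\lam)$ for every $\lam\ge\lam_k$, we obtain
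\begin{equation}\label{eq:sumN}
\sum_kN_k+\sum_kN_k\ln(\lam_{k+1}/\lam_k)=\cO(\cN),
\end{equation}
where the second sum omits the last cycle.

Let $J_k$ be the length of cycle $k$, and let $T_k$ be the matrix $T$ in its last state. Let $\Omega_{1,k}$ and $\Omega_{2,k}$ be the increases of $V$ and $W$ from its first state to its last, and put $\Omega_i=\sum_k\Omega_{i,k}$. Telescoping with Lemma \ref{lem:state}(c)--(d), Lemma \ref{lem:restart}, and \eqref{eq:sumN} gives
\begin{equation}\label{eq:Omega}
\Omega_1=\cO(\Theta),\qquad\Omega_2\le\cO(\Theta)+\sum_k\ln\det T_k.
\end{equation}
There are $\cO(\cN)$ cycles by \eqref{eq:sumN}, so Proposition \ref{prop:step} implies that $J\le\cO(\Theta)+320\,\Omega_2$.

We next bound the last sum in \eqref{eq:Omega}. By Proposition \ref{prop:step}(a)--(b), each of the sequences $(z-y)/\sigma$ and $(z-w)/\sigma$ in cycle $k$ is of the form in Lemma \ref{lem:walk}, with
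\[
\sum_j\|\xi_j\|^2\le E_k:=36N_k+2\Omega_{1,k}+8\Omega_{2,k}/N_0^2.
\]
Let $Y_k$ be the sum of the matrices added to $T$ during cycle $k$, so that $T_k=I+\sum_{l\le k}8^{l-k}Y_l$. The function $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Hence Lemma \ref{lem:walk} and H\"older's inequality yield
\[
\sum_k\ln\det T_k\le10\sum_k\sum_{l\le k}2^{l-k}(J_l^2E_l)^{1/3}\le20\Big(J^2\sum_lE_l\Big)^{1/3}.
\]
Choose an absolute constant $c$ so large that $Z:=\Omega_2+c\,\Theta$ satisfies $J\le320Z$ and $\sum_lE_l\le8Z/N_0^2$. Since $20(8\cdot320^2/N_0^2)^{1/3}<1/2$, relation \eqref{eq:Omega} gives $Z\le\cO(\Theta)+Z/2$. Thus $Z=\cO(\Theta)$, and the result follows.
\end{proof}

It remains to bound $\Theta$ in terms of the spectrum, which leads to our main theorem.

\begin{theorem}\label{thm:main}
Let $f$ be $H$-smooth, where $H\succeq0$ has largest eigenvalue $L_1\ge L$. Then, for every $\eps>0$, Algorithm \ref{alg:outer} reports an $\eps$-solution of \eqref{eq:prob} after
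\[
\cO\big(1+\cC_H(d_0^2/\eps)\big)
\]
iterations, where $\cC_H$ is as in \eqref{def:C}. The same bound holds for the total number of evaluations of $f$, $\nabla f$, $h$, and the proximal mapping of $h$.
\end{theorem}

\begin{proof}
We first show that $J=\cO(1+\cC_H(\bar\lam))$. For $t>0$, let $\Lambda(t)=\ln\det(I+\bar S/t)$ and $d(t)=\tr(I-(I+\bar S/t)^{-1})$. Then $d$ is nonincreasing, $d\le\Lambda$, and $\Lambda(t)=\int_t^\infty d(u)\,\mathrm du/u$. If $N(\bar S,\lam)>N_0$, then half of it violates the defining inequality. It follows that
\begin{equation}\label{eq:Nbound}
N(\bar S,\lam)\le N_0+2\sqrt{\lam t}+2d(t)\qquad\forall\lam,t>0.
\end{equation}
Apply this to the $i$-th term of $\cN$ with $2^{(i+1)/2}t$ in place of $t$, and compare the resulting sum with the integral for $\Lambda(t)$. This gives
\begin{equation}\label{eq:cN}
\cN=\cO\big(1+\ln_+(L\bar\lam)+\sqrt{\bar\lam t}+\Lambda(t)\big).
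\end{equation}
Since $d(\bar N^2/\bar\lam)\le\bar N$ and $\ln_+u\le\sqrt u$, we also have
\begin{equation}\label{eq:detP}
\ln\det\bar P=\Lambda(\bar N^2/\bar\lam)\le\Lambda(t)+\bar N\ln_+(\bar\lam t/\bar N^2)\le\Lambda(t)+\sqrt{\bar\lam t}.
\end{equation}

To bound $m$, we follow $\ln\det P$ from its initial value $0$ through consecutive states. If $N$ is unchanged, then $\ln\det P$ does not decrease, and a metric iteration raises it by at least $\ln9>2$ because \eqref{eq:test} fails. If $N$ is replaced by $\kappa N$ with $\kappa\ge2$, then $\ln\det P$ falls by at most $2N\ln\kappa\le\kappa N$, by \eqref{eq:eff} with $\vartheta=\kappa^{-2}$. The new values $\kappa N$ sum to at most $2\bar N$, and there are at most $\bar N$ such changes. Hence
\begin{equation}\label{eq:m}
2m\le\ln\det\bar P+4\bar N\stackrel{\eqref{eq:Nbound},\eqref{eq:detP}}\le9\Lambda(t)+9\sqrt{\bar\lam t}+4N_0.
\end{equation}

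Now fix $\nu>0$, put $F=\sum_i\ln_+(L_i/\nu)$, and let $H_\nu$ be $H$ with each eigenvalue $L_i$ replaced by $\max\{L_i,\nu\}$. Since $f$ is $H_\nu$-smooth, \eqref{eq:coco} gives $\tr(H_\nu^{-1}\bar S)\le64m$. For $t=576\nu$, we therefore have
\[
\Lambda(t)\le\ln\det(H_\nu/\nu+\bar S/t)\le F+\frac\nu t\tr(H_\nu^{-1}\bar S)\le F+\frac m9.
\]
Together with \eqref{eq:m}, this shows that $m$ and $\Lambda(t)$ are $\cO(1+\sqrt{\bar\lam\nu}+F)$. Moreover, $\ln_+(L\bar\lam)\le\ln_+(L_1/\nu)+\sqrt{\bar\lam\nu}$. By \eqref{eq:cN}, \eqref{eq:detP}, and Proposition \ref{prop:count}, we conclude that $J=\cO(1+\sqrt{\bar\lam\nu}+F)$. Minimizing over $\nu$ proves the claim.

In particular, each stepsize is used in finitely many iterations, so a point is reported at every stepsize. By Lemma \ref{lem:outer}(b), the first point reported with $\lam\ge d_0^2/(2\eps)$ is an $\eps$-solution, and every iteration before it has $\lam\le d_0^2/\eps$. The theorem follows since $\cC_H$ is nondecreasing.
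\end{proof}

\section{Optimality and comparison with restart ACG}

This section shows that Theorem \ref{thm:main} is tight for every spectrum, and then compares it with \eqref{eq:old}.

\subsection{A matching lower bound}

The proof below combines the bisecting adversary of \cite{ny} with the local smoothing technique of \cite{gn}.

\begin{theorem}\label{thm:lower}
Let $H\succeq0$, $\bar d>0$, $\eps>0$, and $h\equiv0$. Suppose that a deterministic method returns an $\eps$-solution after at most $k-1$ evaluations of $(f,\nabla f)$ for every convex $H$-smooth $f$ with $d_0\le\bar d$. Then $k\ge\cC_H(\bar d^2/\eps)/27$, even if the method knows $H$, $\bar d$, and $\eps$.
\end{theorem}

\begin{proof}
We may assume that $H$ is diagonal, that $x_0=0$, and that the method makes exactly $k$ queries $x^1,\dots,x^k$, the last of which is its output. Let $\nu=512k^2\eps/\bar d^2$ and $n_i=\lceil\ln_+(L_i/\nu)/\ln64\rceil$. If $\sum_in_i<k$, then $\cC_H(\bar d^2/\eps)\le(\sqrt{512}+\ln64)k\le27k$, as claimed. We show that the other case is impossible.

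Lower the $n_i$ until they sum to $k$. Our function will depend only on the at most $k$ coordinates with $n_i\ge1$, so we discard the others. The remaining ones satisfy $L_i\ge64^{n_i-1}\nu$. Each of them starts with the interval $I_i=[0,r]$, where $r=\bar d/\sqrt k$, and with the depth $t_i=0$.

Given $x^j$, consider each $i$ with $t_i<n_i$. Let $I_i'$ be the first or the last quarter of $I_i$, whichever is farther from $x_i^j$, and form the candidate function
\[
u\mapsto\frac{4\eps\,8^{n_i}}{2^{t_i+1}r}\dist(u_i,I_i').
\]
Let $\varphi_j$ be a candidate that is largest at $x^j$. For its coordinate, set $I_i\leftarrow I_i'$ and $t_i\leftarrow t_i+1$. We claim that
\begin{equation}\label{eq:dom}
\varphi_j(x^j)\ge4\eps,\qquad\varphi_l(x^j)\le\varphi_j(x^j)\quad\forall l>j.
\end{equation}
Take the intervals and depths before the $j$-th update. The first inequality holds because $\dist(x_i^j,I_i')\ge|I_i'|=r4^{-t_i-1}$. For the second, let $i$ be the coordinate of $\varphi_l$. Either $\varphi_l$ has the slope of the candidate for $i$ and uses an end quarter of $I_i$, or it has at most half that slope and uses a subinterval of $I_i$. Every point of $I_i$ is within $2\dist(x_i^j,I_i')$ of $x_i^j$. So in both cases, $\varphi_l(x^j)$ is at most the value of that candidate.

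All $\varphi_j$ are $\ell$-Lipschitz with respect to $\|\cdot\|_H$, where $\ell^2:=256\eps^2/(\nu r^2)=\eps/(2k)$. Define
\[
G_j=\max_{l\le j}\{\varphi_l-4l\ell^2\},\qquad f_j(x)=\min_u\Big\{G_j(u)+\frac12\|u-x\|_H^2\Big\},
\]
and answer the $j$-th query with $f_j$. The Moreau envelope $f_j$ is convex and $H$-smooth, it satisfies $f_j\ge G_j-\ell^2/2$, and the minimum defining it is attained within $H$-distance $\ell$ of $x$. By \eqref{eq:dom}, $G_k=G_j$ within $H$-distance $2\ell$ of $x^j$. Hence $f_k=f_j$ near $x^j$, and all answers are consistent with $f:=f_k$.

Any point in the product of the final intervals has norm at most $\bar d$ and makes all $\varphi_l$ vanish. It thus minimizes $G_k$ and $f$, with a negative value. On the other hand, $f(x^k)\ge4\eps-4k\ell^2-\ell^2/2>\eps$, which is a contradiction.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} show that an unknown composite term does not raise the order of the deterministic oracle complexity, for any spectrum, even when every proximal mapping is counted.

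\subsection{Comparison with restart ACG}

Both methods use a relative error test for a proximal subproblem. Indeed, by Lemma 2.6 of the revised version of \cite{liang}, test \eqref{eq:accept} implies the A-HPE criterion of restart ACG at the center $x_0$, with $1/4$ in place of $0.9$. ACG meets that criterion in $\cO(\sqrt{\lam L})$ iterations, while RIE needs $\cO(1+\cC_H(\lam))$. The next result makes the gain explicit.

\begin{corollary}\label{cor:cases}
In the setting of Theorem \ref{thm:main}, the total iteration-complexity of RIE is $\cO(1+k)$ simultaneously for each of the following values of $k$:
\begin{itemize}
\item[(a)] $k=\sqrt L\,d_0/\sqrt{\eps}$;
\item[(b)] $k=(1+1/p)\big(\|H\|_p\,d_0^2/\eps\big)^{p/(2p+1)}$ for any $p>0$, where $\|H\|_p=(\sum_iL_i^p)^{1/p}$;
\item[(c)] $k=r\ln\big(1+\sqrt{L_1}\,d_0/(r\sqrt{\eps})\big)$, where $r$ is the rank of $H$.
\end{itemize}
\end{corollary}

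\begin{proof}
Let $\lam=d_0^2/\eps$. For (a), take $H=LI$ and $\nu=L$ in \eqref{def:C}. For (b), choose $\nu$ so that $\sqrt{\lam\nu}=(\lam\|H\|_p)^{p/(2p+1)}$, and use $\ln_+t\le t^p/p$. For (c), take $\nu=\min\{L_1,r^2/\lam\}$.
\end{proof}

As an example, let $f$ be an average of terms $\ell_i(\inner{a_i}x)$, where each $\ell_i$ is convex and $1$-smooth and $\|a_i\|\le1$. We may take $L=1$, and let $H$ be the average of the matrices $a_ia_i^\top$ with its top eigenvalue raised to $1$, so that $\tr H\le2$. For any $h$ and in any dimension, RIE then needs $\cO(1+(d_0^2/\eps)^{1/3})$ gradients and proximal mappings. The bound for restart ACG is $\cO((d_0^2/\eps)^{1/2})$.

\section{Concluding remarks}

We have replaced the total iteration-complexity $\cO(\sqrt Ld_0/\sqrt{\eps})$ for CSCO by $\cO(1+\cC_H(d_0^2/\eps))$. The new bound uses the same oracles, requires no knowledge of $H$, and is optimal among deterministic methods for each $H$.

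Two questions remain open. The first is whether the auxiliary ellipsoid problems can be replaced by low-rank updates with limited memory, which would be needed to make the method practical. The second is whether Theorem \ref{thm:lower} extends to randomized methods for every spectrum without a logarithmic loss.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) After a linear change of variables, $\Pi=I$. In terms of $X=\Sigma^{1/2}$, admissibility means that $0\prec X\preceq I$ and $c+Xu\in K$ whenever $\|u\|\le1$, and the cost is $-2\ln\det X$. This description is jointly convex in $(c,X)$, and the matrices $X$ of cost at most a given number form a compact set. Hence $B(\cdot;K,\Pi)$ is closed and convex, and its infimum is attained when finite. It is also nonnegative, and finite on the interior of $K$, which gives the existence claim.

(b) Let $(c,\Sigma')$ be admissible for $(K',\Pi')$. Put $G=\Pi^{-1}-\Pi'^{-1}\succeq0$ and $\Sigma=(\Sigma'^{-1}+G)^{-1}$. Then $\Sigma\preceq\Sigma'$ and $\Sigma\preceq\Pi$, so $(c,\Sigma)$ is admissible for $(K,\Pi)$. Its cost is no larger, because
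\[
\frac{\det\Sigma'}{\det\Sigma}=\det(I+G^{1/2}\Sigma'G^{1/2})\le\det(I+G^{1/2}\Pi'G^{1/2})=\frac{\det\Pi'}{\det\Pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Assume again that $\Pi=I$. Write $\Sigma=XX^\top$ and $\Sigma'=XD^2X^\top$, where $D$ is diagonal with entries $D_i>0$. Let $\bar c=(c+c')/2$ and $d=(c'-c)/2$, so that $\omega(\bar c)=[\omega(c)+\omega(c')]/2-\|d\|^2$. We compare the optimum with two ellipsoids centered at $\bar c$.

First, let $\bar X=(X+XD)/2$. The pair $(\bar c,\bar X\bar X^\top)$ is admissible by convexity. The optimality of $(c,\Sigma)$ then gives
\[
\sum_i\ln\frac{(1+D_i)^2}{4D_i}\le\frac\eta2<\ln\frac98 .
\]
All terms are nonnegative, so $1/2<D_i<2$. Thus $\Sigma'\succeq\Sigma/4$, and $G:=XDX^\top$ satisfies $G\preceq2\Sigma$. Also, $G\preceq(\Sigma+\Sigma')/2\preceq I$.

Second, take a halfspace with normal $u$ that contains $K$. Its slacks at $c$ and $c'$ satisfy $s\ge\|X^\top u\|$ and $s'\ge\|DX^\top u\|$. Its squared slack at $\bar c$ is $ss'+\inner ud^2\ge u^\top(G+dd^\top)u$. Hence $\bar c+\cE(G+dd^\top)\subset K$. At most one eigenvalue of $G+dd^\top$ exceeds $1$, and it is at most $1+\|d\|^2$. Lowering it to $1$ gives an admissible pair and reduces the log-determinant by at most $\|d\|^2$, which is offset by the term $-\|d\|^2$ in $\omega(\bar c)$. Since $\det G=\sqrt{\det\Sigma\det\Sigma'}$, optimality now gives $\ln(1+\|d\|_{G^{-1}}^2)\le\eta/2$. Therefore
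\[
\|c'-c\|_{\Sigma^{-1}}^2\le8\|d\|_{G^{-1}}^2\le8(e^{\eta/2}-1)\le5\eta=1/64.
\]
Finally, every $x\in c+\frac14\cE(\Sigma)$ satisfies $\|x-c'\|_{\Sigma'^{-1}}\le2(1/4+1/8)<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inflate}]
By Lemma \ref{lem:basic}(b), we may take $\Pi'=\Pi/A$. An admissible pair for $(K',\Pi')$ then has the form $(c',\Sigma/A)$ with $\Sigma\preceq\Pi$, and its cost is $\ln(\det\Pi/\det\Sigma)$. The set $K$ contains translates of $\cE(\Sigma/A^3)=2\cE(\vartheta\Sigma)$ and of $2\cE(Q)$. By convexity, it contains a translate of $\cE(\vartheta\Sigma)+\cE(Q)$. Comparing support functions, we see that it contains a translate of $\cE(\bar\Sigma)$, where $\bar\Sigma:=\vartheta\Sigma+(1-\vartheta)Q\preceq\Pi$. The result follows from
\[
\frac{\det\bar\Sigma}{\det\Sigma}=\det\big(\vartheta I+(1-\vartheta)Q^{1/2}\Sigma^{-1}Q^{1/2}\big)\ge\frac{\det(\vartheta\Pi+(1-\vartheta)Q)}{\det\Pi}.\qedhere
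\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Let $X_j=I+\sum_{i\le j}r_ir_i^\top$ and $u_j=\|r_j\|_{X_{j-1}^{-1}}$, with $u_0=0$. The rank-one update formulas give $\ln\det X_J=\sum_j\ln(1+u_j^2)$ and $\|r_j\|_{X_j^{-1}}=u_j(1+u_j^2)^{-1/2}$. Hence $u_j\le u_{j-1}(1+u_{j-1}^2)^{-1/2}+\|\xi_j\|$. Summing over $j$, we obtain $\sum_j\varphi(u_j)\le\sum_j\|\xi_j\|$, where
\[
\varphi(u):=u-\frac u{\sqrt{1+u^2}}\ge\frac{u^3}{2(1+u^2)}.
\]
On the other hand,
\[
\ln(1+u^2)\le3\big[(1+u^2)^{1/3}-1\big]\le\frac{3u^2}{(1+u^2)^{2/3}}\le5\varphi(u)^{2/3}.
\]
By H\"older's inequality, $\ln\det X_J\le5J^{1/3}(\sum_j\|\xi_j\|)^{2/3}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
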